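\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Bot}{bot}

\title{A Uniform Limit Theorem for the Count-Min Sketch\\ with Conservative Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
The per-item error of the Count-Min Sketch with Conservative Updates (CMS-CU) has so far been studied through upper bounds, or for equally popular items. We analyze CMS-CU under i.i.d.\ requests, for arbitrary hash functions and arbitrary popularities. We prove that, once the hash functions are fixed, every counter has a deterministic growth rate. After $t$ requests to a sketch with $d$ rows, the expected largest deviation of a counter from linear growth is $O(\sqrt{t\log(dt)})$. The constant is universal: it does not depend on the width, the number of items, the popularities or the hash functions. For worst-case hash functions, the bound is optimal up to the logarithm. The rates are characterized by a max--min formula, and are explicit up to a factor $O(\log d)$. They determine the limiting error of every item, popular or not. Under the same request model, we obtain guarantees for configuring, merging and aging sketches. The rates also exist for all stationary ergodic requests, for which we give no speed of convergence.

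\section{Introduction}
Traffic monitors and caches need to know how often each item occurs in a long stream, and they rarely have room for one counter per item. The Count-Min Sketch (CMS) \cite{cm} keeps $d$ rows of $w$ counters, hashes each item to one counter per row, and reports the smallest of these $d$ counters. With conservative updates \cite{ev,sbf}, a request increments only those of its counters that are currently the smallest. The resulting algorithm, CMS-CU, never underestimates a count and never reports more than CMS does.

Under i.i.d.\ requests, CMS is easy to describe. Each counter grows at a rate equal to the total popularity of the items hashed to it, with fluctuations of order $\sqrt t$. No such description is available for CMS-CU. Whether a request raises a counter depends on other counters, whose values depend on further ones, and this dependence can extend across the whole sketch.

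Bianchi et al.\ \cite{bianchi} proposed a fluid approximation for requests that select their counters uniformly. They also observed a ``waterfall'' in experiments: popular items are counted almost exactly, while the others receive a common estimate, the error floor. Einziger and Friedman \cite{ef} modeled CMS-CU by a stack of Bloom filters. Ben Mazziane, Alouf and Neglia \cite{source,journal}, whose work is our starting point, gave per-item upper bounds under pairwise independent hashing. The bounds in \cite{source} improve on those of CMS for popular items only, and they contain a transient term that is neglected in applications. Fusy and Kucherov \cite{fk} considered equally popular items. They proved $O(\sqrt t)$ deviations when the hash hypergraph is peelable, with constants that depend on the hypergraph. Beyond peelability, they observed that the estimates cluster around several values \cite{fk,fk2}. Ben Mazziane and Marfoq \cite{bm} obtained two-sided bounds for uniform counter selection. For general hash functions and popularities, none of these works shows that an item's error per request has a limit, or says how soon a limit would be reached.

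In this paper, we answer both questions. For any fixed hash functions and any popularities, there is a vector $\rho$ such that the vector of counters $c(t)$ satisfies, under i.i.d.\ requests,
\[
\E\,\|c(t)-t\rho\|_\infty\le K\sqrt{t\ln(8dt)}\qquad\text{for all }t\ge1,
\]
where $K$ is a universal constant (Theorem~\ref{th:main}). Up to the logarithm, all the estimates of CMS-CU therefore settle as fast as the true empirical frequencies do, however large the sketch is. We characterize $\rho$ by a max--min formula and bound it explicitly within a factor $O(\log d)$. We deduce that every item has a threshold, above which its error stays bounded and below which its error is linear, with a slope that we identify (Theorem~\ref{th:item}). We also exhibit hash functions for which the transient lasts order $w^2$ requests, so the order $\sqrt t$ cannot be improved. We do not obtain a closed form for $\rho$.

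Concentration of $c(t)$ around its mean is routine. The difficulty is to show that the mean is linear in $t$, with an error that does not grow with the sketch. The updates are monotone and commute with translations. For random products of such maps, subadditivity gives growth rates for the largest and the smallest coordinate \cite{vincent}. The other coordinates need not have a rate, even without randomness \cite{gk}. Max-plus linear maps are treated in \cite{merlet}, but conservative updates are not linear in that sense. Our method is to confine each counter to a short moving interval. A fixed-point argument places the intervals so that the confinement has almost no effect. A gap between the intervals then splits the sketch into a fast part and a slow part.

The paper is organized as follows. Section~\ref{s:background} introduces the model, Sec.~\ref{s:analysis} contains the analysis, and Sec.~\ref{s:uses} applies it to heavy-hitter detection, merging and aging.

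\section{Background, Notation and Assumptions}
\label{s:background}

\subsection{Data Stream Model}
The stream is a sequence $Z(1),Z(2),\dots$ of requests for items in $I=\{1,\dots,N\}$. The number of requests for item $i$ up to time $t$ is $n_i(t)$. Inequalities, minima and maxima between vectors are taken coordinatewise. Adding a scalar to a vector adds it to every coordinate. We write $\|\cdot\|$ for the supremum norm and $a^+=\max(a,0)$.

\subsection{Count-Min Sketch with Conservative Updates (CMS-CU)}
A \emph{table} $G$ consists of a finite set $O$ of counters and, for each item $i$, a set $O_i\subseteq O$ with at most $d$ elements. A sketch with hash functions $h_1,\dots,h_d$ is the table with $O=[d]\times[w]$ and $O_i=\{(r,h_r(i)):r\in[d]\}$. Sketches with one shared array, or with a variable number of hash functions \cite{fk2}, are tables too.

For $c\in\mathbb R^O$, let $m_i(c)=\min_{v\in O_i}c_v$. A request for $i$ applies the map $U_i$ defined by
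\[
(U_ic)_v=\max\big(c_v,\;m_i(c)+1\big)\quad\text{if }v\in O_i,\qquad (U_ic)_v=c_v\quad\text{otherwise}.
\]
The counters are $c(t)=U_{Z(t)}c(t-1)$, with $c(0)=0$ unless stated otherwise. The estimate of item $i$ is $\hat n_i(t)=m_i(c(t))$, and its error is $e_i(t)=\hat n_i(t)-n_i(t)\ge0$. In the auxiliary tables below, $O_i$ may be empty, and then $U_i$ is the identity.

The definition gives
\begin{equation}\label{e:basic}
c\le c'\;\Rightarrow\;U_ic\le U_ic',\qquad U_i(c+a)=U_ic+a\quad(a\in\mathbb R),\qquad c\le U_ic\le c+1 .
\end{equation}
Hence the distance $\|\cdot\|$ between two states never increases when both receive the same requests. Inserting one request anywhere in the stream raises each later counter value by an amount in $[0,1]$. Replacing one request therefore changes each value by at most $1$.

\subsection{Inner and Outer Tables}
For a nonempty set $S\subseteq O$, we define two tables whose set of counters is $S$.
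\begin{itemize}
\item In the \emph{inner table} $G_S^-$, item $i$ keeps $O_i$ if $O_i\subseteq S$, and has no counter otherwise.
\item In the \emph{outer table} $G_S^+$, item $i$ has the counters $O_i\cap S$. This amounts to setting the other counters to $+\infty$, as is done in \cite{fk}.
\end{itemize}
On the coordinates in $S$, an update of $G$ lies between the corresponding updates of $G_S^-$ and $G_S^+$. Moreover, the following property holds for integer states.
\begin{quote}
\emph{Separation.} If every counter in $S$ is strictly larger than every counter outside $S$, then a request acts on $S$ as in $G_S^-$, and on $O\setminus S$ as in $G^+_{O\setminus S}$.
\end{quote}
Indeed, an item with a counter outside $S$ then attains its minimum only outside $S$.

Let $A_S(t)$ be the smallest counter of $G_S^-$ and $B_S(t)$ the largest counter of $G_S^+$, when these tables start from $0$ and receive $Z(1),\dots,Z(t)$. By \eqref{e:basic}, for any initial state of $G$ and any $v\in S$,
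\begin{equation}\label{e:sandwich}
\min_{u\in S}c_u(0)+A_S(t)\;\le\;c_v(t)\;\le\;\max_{u\in S}c_u(0)+B_S(t).
\end{equation}
For the same reason, $A_S$ is superadditive and $B_S$ is subadditive over consecutive blocks of requests. We set
\[
\lo(S)=\sup_{t\ge1}\frac{\E A_S(t)}{t},\qquad \hi(S)=\inf_{t\ge1}\frac{\E B_S(t)}{t}.
\]
Conditions on $A_\emptyset$, $B_\emptyset$, $\lo(\emptyset)$ or $\hi(\emptyset)$ are understood to be void.

\subsection{Our Assumptions}
Except in Sec.~\ref{s:ergodic}, requests follow the Independent Reference Model (IRM): they are i.i.d., and $p_i=\Pr(Z(s)=i)$ is the \emph{popularity} of item $i$. The table is fixed and arbitrary. For hash functions drawn at random, independently of the stream, our results apply conditionally on the draw. They require no independence among hash values. Throughout, $d\ge2$ and
\[
\Lambda(t)=\sqrt{t\ln(8dt)} .
\]
Note that $\Lambda(t)/t$ is decreasing for $t\ge1$.

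We use McDiarmid's inequality \cite{mcd}. If a function $f$ of $t$ independent variables changes by at most $a$ when one variable changes, then $\E\,\e^{s(f-\E f)}\le \e^{s^2a^2t/8}$ for all real $s$, and $\Pr(f\ge \E f+u)\le \e^{-2u^2/(a^2t)}$ for $u\ge0$.

\section{Theoretical Analysis of CMS-CU}
\label{s:analysis}
We first study a confined version of the sketch and use it to separate fast counters from slow ones. The main theorem and its per-item consequences follow from this separation.

\subsection{Confined CMS-CU: An Exponential Inequality}
Fix an integer $\sigma\ge1$, a vector $b\in\mathbb Z^O$ and a speed $y>0$. The \emph{confined sketch} is the continuous-time Markov chain on the box $\{Y\in\mathbb Z^O:b-\sigma\le Y\le b+\sigma\}$ with the moves
\begin{align*}
Y&\mapsto\min(U_iY,\;b+\sigma)&&\text{at rate }p_i&&\text{(a request for $i$)},\\
Y&\mapsto\max(Y-1,\;b-\sigma)&&\text{at rate }y&&\text{(a tick)}.
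\end{align*}
It describes the sketch in a frame moving at speed $y$, with each counter held between two walls. From any state, $2\sigma$ consecutive ticks lead to $b-\sigma$. The chain therefore converges to a unique stationary law $\pi_{b,y}$. We write $\E_{b,y}$ for the expectation under this law.

The moves are monotone in $(Y,b)$, so $\pi_{b,y}$ is stochastically nondecreasing in $b$. For fixed $b$, each move also preserves the relation $Y\le Y'\le Y+1$ between two states.

\begin{lemma}[Comparison of two speeds]\label{l:exp}
For all $x,\beta>0$ and $v\in O$,
\[
\E_{b,\,x\e^{\beta}}\big[\e^{\beta Y_v}\big]\;\E_{b,\,x\e^{-\beta}}\big[\e^{-\beta Y_v}\big]\le1 .
\]
\end{lemma}

\begin{proof}
Let $\nu_a$ be the rate of move $a$ in the chain with speed $x\e^\beta$. For this chain, let $\varphi_s(Y)=\E[\e^{\beta Y_v(s)}\mid Y(0)=Y]$. If $Y\le Y'\le Y+1$, driving two copies with the same moves gives $\varphi_s(Y)\le\varphi_s(Y')\le \e^\beta\varphi_s(Y)$. The ratio $R_a=\varphi_s(aY)/\varphi_s(Y)$ thus lies in $[1,\e^\beta]$ if $a$ is a request, and in $[\e^{-\beta},1]$ if $a$ is a tick.

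Let $Q'$ be the generator with rates $\nu'_a=\e^\beta\nu_a$ for requests and $\nu'_a=\e^{-\beta}\nu_a$ for ticks. It is $\e^\beta$ times the generator of the chain with speed $x\e^{-\beta}$, so its stationary law is $\pi'=\pi_{b,x\e^{-\beta}}$.

Put $\psi_s=1/\varphi_s$. The backward equation $\partial_s\varphi_s=\varphi_s\sum_a\nu_a(R_a-1)$ gives
\[
\partial_s\psi_s-Q'\psi_s=\psi_s\sum_a(R_a-1)\Big(\frac{\nu'_a}{R_a}-\nu_a\Big)\ge0,
\]
because the two factors of each term have the same sign. The mean of $Q'\psi_s$ under $\pi'$ is zero, so the mean of $\psi_s$ under $\pi'$ is nondecreasing in $s$. It equals $\E_{b,x\e^{-\beta}}[\e^{-\beta Y_v}]$ at $s=0$, and tends to $1/\E_{b,x\e^\beta}[\e^{\beta Y_v}]$ as $s\to\infty$.
\end{proof}

\paragraph*{Comments on Lemma~\ref{l:exp}}
The lemma provides a single center that controls the upper tail of $Y_v$ in a slightly faster frame, and its lower tail in a slightly slower frame. The size of the table plays no role. The form of the inequality is inspired by Maurey's property $(\tau)$ \cite{maurey}, and its proof by the semigroup arguments of \cite{bgl}.

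\subsection{CMS-CU: Separating Fast and Slow Counters}

\begin{lemma}[Cut at a given speed]\label{l:cut}
For every $t\ge1$ and $x\in[0,1]$, there is a deterministic set $S\subseteq O$ such that
\[
\E A_S(t)\ge xt-50\Lambda(t),\qquad \E B_{O\setminus S}(t)\le xt+50\Lambda(t).
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(t)$, $L=\ln(8dt)\ge2$ and $\varepsilon=\Lambda/t$, so that $\varepsilon t=L/\varepsilon=\Lambda$. If $\varepsilon>1$, take $S=O$. Otherwise, it suffices to treat $x\in[\varepsilon,1]$ with the constant $48$, since the set found for $\varepsilon$ then serves for every $x<\varepsilon$. We choose
\[
\beta=\varepsilon/x\le1,\qquad y_\pm=x\e^{\pm\beta},\qquad \sigma=\lceil L/\beta\rceil+1,\qquad k_0=\lfloor4/x\rfloor+1,\qquad M=4\sigma k_0 .
\]
Since $\sigma\le2L/\beta$ and $k_0\le5/x$, we have
\begin{equation}\label{e:param}
y_-\ge x-\varepsilon,\qquad y_+\le x+2\varepsilon,\qquad M+2\sigma\le22\sigma/x\le44\Lambda .
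\end{equation}
Let $q=1/(8dt)$, and note that $\e^{-\beta(\sigma-1)}\le q$.

\smallskip\noindent\emph{Step 1: placing the walls.}
For $b\in\{0,\dots,M\}^O$, define $\mu_v(b)=\beta^{-1}\ln\E_{b,y_+}[\e^{\beta Y_v}]$. The map
\[
b\mapsto\min\big(M,\max(0,\lfloor\mu(b)\rfloor)\big)
\]
is monotone and sends $\{0,\dots,M\}^O$ to itself. Its iterates from $0$ are nondecreasing, so they reach a fixed point. From now on, $b$ is this fixed point.

If $b_v<M$, then $\mu_v(b)<b_v+1$. Markov's inequality gives
\begin{equation}\label{e:upwall}
\pi_{b,y_+}(Y_v=b_v+\sigma)\le \e^{\beta(\mu_v(b)-b_v-\sigma)}\le q\qquad\text{if }b_v<M.
\end{equation}
If $b_v>0$, then $\mu_v(b)\ge b_v$. Lemma~\ref{l:exp} and Markov's inequality give
\begin{equation}\label{e:lowwall}
\pi_{b,y_-}(Y_v=b_v-\sigma)\le \e^{\beta(b_v-\sigma-\mu_v(b))}\le q\qquad\text{if }b_v>0.
\end{equation}

\smallskip\noindent\emph{Step 2: finding a gap.}
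Let $b_v>0$, and consider the stationary chain with speed $y_-$. By \eqref{e:lowwall}, $Y_v$ decreases at mean rate at least $y_-(1-q)\ge x/4$. By stationarity, it increases at the same mean rate. A request for $i$ can increase $Y_v$ only if $v\in O_i$ and $Y_v=m_i(Y)$. In that case $b_v-\sigma\le m_i(Y)\le m_i(b)+\sigma$. Hence
\begin{equation}\label{e:mass}
\sum\big\{p_i:\ v\in O_i,\ b_v-2\sigma\le m_i(b)\le b_v\big\}\ge x/4 .
\end{equation}
Summing \eqref{e:mass} over $v$ shows that at most $4d/x$ counters have $b_v>0$.

Now consider the $k_0$ windows $(4\sigma k,\,4\sigma k+2\sigma]$, for $0\le k<k_0$. If $b_u$ and $b_v$ lie in different windows, they differ by more than $2\sigma$. The two sets of items in \eqref{e:mass} are then disjoint. Since $k_0x/4>1$, some window $(h,h+2\sigma]$ contains no coordinate of $b$. Let $S=\{v:b_v>h\}$.

We have $b_v>0$ on $S$ and $b_v<M$ outside $S$. In every state of the box, the counters in $S$ are at least $h+\sigma+1$ and the others are at most $h+\sigma$. The separation property therefore holds at all times.

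\smallskip\noindent\emph{Step 3: the fast part.}
Run the stationary chain with speed $y_-$ during the time interval $[0,t]$. Let $\Pi$ be the number of requests and $D$ the number of ticks. Let $F$ count the ticks that find some counter of $S$ at its lower wall.

Let $c^-$ be the state of $G_S^-$, started from $0$ and fed with the same $\Pi$ requests. We claim that, on $S$,
\[
Y(t)\le c^-+M+\sigma-D+F .
\]
The corresponding inequality holds at time $0$. A request preserves it by separation and \eqref{e:basic}, because the upper walls can only lower $Y$. A tick not counted in $F$ lowers all of $S$ by one, and no tick raises a counter. This proves the claim.

As $Y(t)\ge-\sigma$, we obtain $A_S(\Pi)\ge D-F-M-2\sigma$. Here $\E D=y_-t$, and \eqref{e:lowwall} gives $\E F\le y_-t\,|S|\,q\le4dtq\le1$. Finally, $\Pi$ is Poisson with mean $t$, so
$\E|A_S(\Pi)-A_S(t)|\le\E|\Pi-t|\le\sqrt t$.
With \eqref{e:param}, this yields $\E A_S(t)\ge xt-47\Lambda$.

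\smallskip\noindent\emph{Step 4: the slow part.}
Run instead the stationary chain with speed $y_+$, and define $\Pi$ and $D$ as before. Let $F'$ count the requests, for any item $i$, that find some counter of $O_i\setminus S$ at its upper wall. Let $c^+$ be the state of $G^+_{O\setminus S}$, started from $0$ and fed with the same requests. On $O\setminus S$ we have
\[
Y(t)\ge c^+-\sigma-D-F' .
\]
Indeed, $Y(0)\ge-\sigma$, and a tick lowers each counter by at most one. A request not counted in $F'$ acts on $O\setminus S$ exactly as in $G^+_{O\setminus S}$. A request counted in $F'$ falls short of that update by at most one.

As $Y(t)\le M+\sigma$, we obtain $B_{O\setminus S}(\Pi)\le D+F'+M+2\sigma$. Now $\E D=y_+t$, and \eqref{e:upwall} gives $\E F'\le tdq\le1$. Replacing $\Pi$ by $t$ as in Step 3 yields $\E B_{O\setminus S}(t)\le xt+48\Lambda$.
\end{proof}

\paragraph*{Comments on Lemma~\ref{l:cut}}
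Two effects cancel in Step 2. Up to logarithms, testing the speed $x$ with accuracy $\varepsilon$ requires windows of length $x/\varepsilon$. Each occupied window uses a popularity of order $x$, so only $O(1/x)$ windows are occupied. A gap thus appears within height $1/\varepsilon$, whatever the speed and the number of counters. Balancing this height against $\varepsilon t$ gives $\sqrt t$.

\subsection{CMS-CU: Growth of the Counters}
We can now prove our main result. We set $K=301$, a value that we have not tried to optimize.

\begin{theorem}[Uniform linear growth]\label{th:main}
Consider any table and any popularities, under the IRM. For every counter $v$, the ratio $c_v(t)/t$ converges almost surely to
\begin{equation}\label{e:maxmin}
\rho_v=\max_{S\ni v}\lo(S)=\min_{S\ni v}\hi(S).
\end{equation}
For all $t\ge1$ and $u\ge0$,
\begin{equation}\label{e:main}
\E\,\|c(t)-t\rho\|\le K\Lambda(t),\qquad
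\Pr\big(\|c(t)-t\rho\|\ge K\Lambda(t)+u\big)\le \e^{-2u^2/t}.
\end{equation}
If the sketch starts from $c(0)=a\rho$ with $0\le a\le t$, the same bounds hold for $\|c(t)-(a+t)\rho\|$.
\end{theorem}

\begin{proof}
Let $\rho_v^-$ and $\rho_v^+$ be the maximum and the minimum in \eqref{e:maxmin}. Both lie in $[0,1]$. Cut the stream into blocks of equal length, and apply \eqref{e:sandwich} to each block. The strong law of large numbers gives, almost surely,
\[
\rho_v^-\le\liminf_{t\to\infty} c_v(t)/t\le\limsup_{t\to\infty} c_v(t)/t\le\rho_v^+ .
\]
Let $\delta=50\Lambda(t)/t$. The set $S$ given by Lemma~\ref{l:cut} satisfies
\begin{equation}\label{e:sides}
\rho_v^-\ge x-\delta\quad(v\in S),\qquad\rho_v^+\le x+\delta\quad(v\notin S).
\end{equation}
If $\rho_v^-<\rho_v^+$, take $x$ to be their midpoint and $t$ large. Then $v$ can be neither in $S$ nor outside $S$. This proves the convergence and \eqref{e:maxmin}.

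Now fix $t$ and $a\in[0,t]$. Let $x_0<\dots<x_{J-1}$ be the multiples of $\delta$ in $[0,1]$, and let $S_j$ be the set given by Lemma~\ref{l:cut} for $x_j$. Define
\[
\xi=\max_j\ \max\big(0,\ x_jt-A_{S_j}(t),\ B_{O\setminus S_j}(t)-x_jt\big).
\]
Each of the variables in this maximum has mean at most $\delta t$, and changes by at most $1$ when one request changes. McDiarmid's exponential bound and the inequality $2J+1\le8dt$ give
\[
\E\xi\le\delta t+\sqrt{(t/2)\ln(2J+1)}\le51\Lambda(t).
\]

Fix a counter $v$, and let $x_j$ be the smallest grid point larger than $\rho_v+\delta$. Then $x_j\le\rho_v+2\delta$, and $v\notin S_j$ by \eqref{e:sides}. Applying \eqref{e:sandwich} to $O\setminus S_j$, we find
\[
c_v(t)\le a(x_j+\delta)+x_jt+\xi\le(a+t)\rho_v+5\delta t+\xi .
\]
If there is no such grid point, then $\rho_v+2\delta>1$, and the same bound follows from $c_v(t)\le a\rho_v+t$.

Similarly, let $x_j$ be the largest grid point smaller than $\rho_v-\delta$. Then $x_j\ge\rho_v-2\delta$ and $v\in S_j$, so
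\[
c_v(t)\ge a(x_j-\delta)+x_jt-\xi\ge(a+t)\rho_v-5\delta t-\xi .
\]
If there is no such grid point, then $\rho_v\le\delta$, and the same bound follows from $c_v(t)\ge a\rho_v$.

We conclude that $\|c(t)-(a+t)\rho\|\le250\Lambda(t)+\xi$, which proves the bound on the expectation. This norm changes by at most $1$ when one request changes, so McDiarmid's inequality gives the tail bound.
\end{proof}

Formula \eqref{e:maxmin} provides certificates in both directions. For any $S\ni v$ and any $t$, we have $\E A_S(t)/t\le\rho_v\le\E B_S(t)/t$, and suitable sets make both bounds accurate within $O(\Lambda(t)/t)$. The decomposition of the counters by rate resembles that of Hajek's balanced loads \cite{hajek}. In that problem, each request adds exactly one unit of load. Here, a request increments as many counters as are tied at the minimum, so the rates also depend on how often ties occur.

\subsection{CMS-CU: Per-Item Estimation Error}
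We assume here that every $O_i$ is nonempty, as in any sketch. By Theorem~\ref{th:main}, $\hat n_i(t)/t$ converges to the \emph{apparent popularity} $\hat p_i=\min_{v\in O_i}\rho_v$. We define the \emph{threshold} of item $i$ as
\[
\theta_i=\min_{v\in O_i}\ \max\{\hat p_j:\ j\ne i,\ v\in O_j\},
\]
where the maximum of an empty set is $0$.

\begin{theorem}[Error of every item]\label{th:item}
Under the IRM, $\hat p_i=\max(p_i,\theta_i)$ for every item $i$, and for all $t\ge1$,
\begin{equation}\label{e:item}
\E\max_{i\in I}\big|e_i(t)-(\theta_i-p_i)^+\,t\big|\le(K+1)\Lambda(t).
\end{equation}
If $\Gamma=p_i-\theta_i>0$, the error of item $i$ is bounded over the whole stream. For a universal constant $K_1$,
\[
\E\sup_{t\ge0}e_i(t)\le\frac{K_1}{\Gamma}\ln\frac{2d}{\Gamma}.
\]
\end{theorem}

\begin{proof}
We have $\hat p_i\ge p_i$ because $e_i(t)\ge0$. We have $\hat p_i\ge\theta_i$ because $\hat p_j\le\rho_v$ whenever $v\in O_j$.

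Let $v$ attain the minimum in the definition of $\theta_i$, and put
\[
W(s)=\|c(s)-s\rho\|+p_is-n_i(s).
\]
Given $t$, let $s\le t$ be the last time at which an item $j\ne i$ incremented $c_v$, or $s=0$ if there is none. In the first case, $c_v(s)=\hat n_j(s)$. In both cases, $c_v(s)\le\theta_is+\|c(s)-s\rho\|$. After time $s$, only requests for $i$ increment $c_v$. Thus $e_i(t)\le c_v(s)-n_i(s)$, and
\begin{equation}\label{e:last}
e_i(t)\le\max_{0\le s\le t}\big(W(s)+(\theta_i-p_i)s\big).
\end{equation}
Since $W(s)=o(s)$ almost surely, we get $\hat p_i-p_i\le(\theta_i-p_i)^+$. Hence $\hat p_i=\max(p_i,\theta_i)$. Inequality \eqref{e:item} now follows from \eqref{e:main} and
\begin{equation}\label{e:counts}
\E\max_i|n_i(t)-p_it|\le\Big(\sum_i\operatorname{Var}n_i(t)\Big)^{1/2}\le\sqrt t .
\end{equation}

Suppose that $\Gamma>0$. Let $\tau=(\Gamma/4K)^2$ and $R=K^2\Gamma^{-1}\ln(8d/\tau)$. From $\ln(8ds)\le\ln(8d/\tau)+\tau s$, we obtain
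\[
\E W(s)\le K\Lambda(s)\le K\sqrt{s\ln(8d/\tau)}+\Gamma s/4\le R+\Gamma s/2 .
\]
Changing one request changes $W(s)$ by at most $2$. For $s\ge1$ and $u\ge0$, McDiarmid's inequality gives
\[
\Pr\big(W(s)-\Gamma s\ge R+u\big)\le \e^{-(\Gamma s/2+u)^2/(2s)}\le \e^{-\Gamma^2s/8}\,\e^{-\Gamma u/2}.
\]
Summing over $s$ and using \eqref{e:last}, we find $\Pr(\sup_te_i(t)>R+u)\le8\Gamma^{-2}\e^{-\Gamma u/2}$. Integration over $u$ gives $\E\sup_te_i(t)\le R+(2/\Gamma)(1+\ln(8/\Gamma^2))$, which has the stated form.
\end{proof}

For random hash functions, averaging \eqref{e:item} shows that $\E[e_i(t)]/t$ converges to $\E[(\theta_i-p_i)^+]$. This is the quantity that \cite[Theorem 1]{source} bounds from above. The theorem also shows that a form of the waterfall is present in every table. An item with $p_i>0$ either has a bounded error, or has exactly the same apparent popularity as some item with which it collides.

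\subsection{CMS-CU: Explicit Bounds on the Rates}
For $u\in S\subseteq O$, let $\ell_S(u)=\sum\{p_i:u\in O_i\subseteq S\}$ be the load of $u$ in the inner table. The \emph{core number} of $v$ is
\[
\kappa_v=\max_{S\ni v}\ \min_{u\in S}\ \ell_S(u).
\]
Such numbers are computed by repeatedly deleting a least loaded counter together with its items \cite{bz}. Let $\gamma_d>1$ be the solution of $\gamma-1-\ln\gamma=\ln d$. We have $\gamma_5<4$ and $\gamma_d\sim\ln d$ as $d\to\infty$.

\begin{proposition}[Bounds on $\rho$]\label{p:core}
Under the IRM, the distinct values taken by $\rho$ sum to at most $1$, and every counter satisfies
\[
\kappa_v/\gamma_d\le\rho_v\le\kappa_v .
\]
\end{proposition}

\begin{proof}
Item $j$ increments a counter $u\in O_j$ only when $c_u=\hat n_j$. If $\hat p_j<\rho_u$, this almost surely happens only finitely often. Hence
\begin{equation}\label{e:feed}
\rho_u\le\sum\{p_j:\ u\in O_j,\ \hat p_j=\rho_u\}.
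\end{equation}
Distinct values of $\rho_u$ involve disjoint sets of items, which proves the first claim. For $S=\{u:\rho_u\ge\rho_v\}$, inequality \eqref{e:feed} gives $\ell_S(u)\ge\rho_v$ for all $u\in S$. Thus $\rho_v\le\kappa_v$.

For the lower bound, we use a first-moment argument familiar from branching random walks \cite{biggins}. Write $\gamma=\gamma_d$ and $z=\e^{1-\gamma}<1$, so that $zd=1/\gamma$. A request for $i$ leaves every counter of $O_i$ at or above $m_i(c)+1$. In any table, a counter $u$ with load $\ell(u)=\sum_{i:u\in O_i}p_i$ therefore satisfies
\begin{equation}\label{e:brw}
\E z^{c_u(t)}\le(1-\ell(u))\,\E z^{c_u(t-1)}+z\sum_{i:\,u\in O_i}p_i\sum_{u'\in O_i}\E z^{c_{u'}(t-1)} .
\end{equation}
Apply this to $G_S^-$, where $S$ attains $\kappa_v$. By induction,
\[
\max_{u\in S}\E z^{c_u(t)}\le\big(1-\kappa_v(1-1/\gamma)\big)^t\le z^{\kappa_vt/\gamma}.
\]
Jensen's inequality gives $\E c_v(t)\ge\kappa_vt/\gamma$ in $G_S^-$, and hence in $G$. Letting $t\to\infty$ completes the proof.
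\end{proof}

In particular, at most $1/x$ distinct rates are larger than or equal to $x$, however many items there are. This agrees with the clustering of estimates seen in \cite{fk,fk2}.

\subsection{CMS-CU: Length of the Transient}
For fixed $d$, Theorem~\ref{th:main} resolves rates of order $1/w$ after $O(w^2\log w)$ requests. We now show that order $w^2$ requests can be necessary, and that the cause is a bias and not only noise.

\begin{proposition}[Optimality of the order $\sqrt t$]\label{p:lower}
Let $d\ge5$ and $w\ge8$. There is a sketch with $d$ rows of width $w$ and $N=dw-d+1$ equally popular items with the following properties under the IRM. Every item has $\hat p_i=p_i$, but some item satisfies
\[
\E\,\hat n_i(t)\ge\frac{d}{\gamma_d}\,p_it-2\qquad\text{for all }t\le w^2/4 .
\]
In particular, if $d=5$, $w$ is even and $t=w^2/4$, then $\E\|c(t)-t\rho\|\ge\sqrt t/40-2$.
\end{proposition}

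\begin{proof}
Number the counters from $1$ to $dw$, and put counter $k$ in row $k\bmod d$. Let $O_j=\{j,\dots,j+d-1\}$ for $1\le j\le N$. Each item has one counter in each row. The smallest element $u$ of any set $S$ has $\ell_S(u)\le1/N$. Proposition~\ref{p:core} then gives $\hat p_i\le1/N=p_i$, and so $\hat p_i=p_i$.

Let $V_0=O$, and let $V_R=\{k:Rd\le k\le dw+1-Rd\}$ for $R\ge1$. For $R\ge1$, a counter in $V_R$ has load $\ell=d/N$, and its items have all their counters in $V_{R-1}$. With $\gamma$ and $z$ as above, put $f_R(t)=\max_{k\in V_R}\E z^{c_k(t)}$. Inequality \eqref{e:brw} gives
\[
f_R(t)\le(1-\ell)f_R(t-1)+(\ell/\gamma)f_{R-1}(t-1).
\]
Since $f_0\le1$ and $f_R(0)=1$, induction shows that $f_R(t)\le(1-\ell+\ell/\gamma)^t+\gamma^{-R}$.

Take $R=\lfloor w/2\rfloor-1$. Then $V_R$ contains some $O_i$. For $t\le w^2/4$, we have $\ell t\le w^2/(4(w-1))\le R$. As $\ln\gamma\ge1-1/\gamma$, it follows that $f_R(t)\le2z^{\ell t/\gamma}$. Hence $\E z^{\hat n_i(t)}\le2d\,z^{\ell t/\gamma}$, and Jensen's inequality gives
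\[
\E\,\hat n_i(t)\ge\frac{\ell t}{\gamma}-\frac{\ln(2d)}{\gamma-1}\ge\frac{\ell t}{\gamma}-2 .
\]
For the last claim, $d/\gamma_d\ge5/4$ when $d=5$. Thus $\E\,\hat n_i(t)-\hat p_it\ge t/(4N)-2\ge t/(20w)-2$, and $w=2\sqrt t$.
\end{proof}

For large $d$, the item in this example is overestimated by a factor of at least about $d/\ln d$ during order $w^2$ requests, although its limiting relative error is zero. The example concerns particular hash functions. Typical random ones may have a shorter transient.

\subsection{CMS-CU: Correlated Requests}
\label{s:ergodic}
The speed of convergence in Theorem~\ref{th:main} relies on independent requests. The existence of the rates does not.

\begin{proposition}[Rates for ergodic streams]\label{p:ergodic}
For any table and any stationary ergodic request process, $c_v(t)/t$ converges almost surely to the constant $\rho_v$ in \eqref{e:maxmin}, for every counter $v$.
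\end{proposition}

\begin{proof}
By Kingman's subadditive ergodic theorem \cite{kingman}, the largest and the smallest counter of any table $\mathcal T$, divided by $t$, converge almost surely and in $L^1$ to constants $\Top(\mathcal T)$ and $\Bot(\mathcal T)$. Moreover, $\lo(S)=\Bot(G_S^-)$ and $\hi(S)=\Top(G_S^+)$. As in the first part of the proof of Theorem~\ref{th:main}, it suffices to find, for each $x\ge0$, a set $S$ with $\lo(S)\ge x\ge\hi(O\setminus S)$. Below, block $k\ge0$ consists of the requests $kT+1,\dots,(k+1)T$.

\smallskip\noindent\emph{Step 1.}
Let $\mathcal T$ be a table with $n$ counters. Suppose that $\Top(\mathcal T)>x$, while $\Top(\mathcal T_R^-)\le x$ for all nonempty proper subsets $R$ of its counters. We claim that $\Bot(\mathcal T)>x$. This is clear if $n=1$, so let $n\ge2$.

Let $M_k$ and $L_k$ be the largest and the smallest counter at time $kT$. Let $X_k$ be the largest counter value that block $k$ produces, starting from $0$, in any of these tables $\mathcal T_R^-$. If $M_k-L_k>nT$, the sorted counters have a gap larger than $T$. Separation then holds throughout block $k$, so $M_{k+1}\le M_k+X_k$. Otherwise, $M_{k+1}\le L_k+(n+1)T$. Therefore
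\[
M_j\le\max_{k<j}\big(L_k+(n+1)T+X_{k+1}+\dots+X_{j-1}\big).
\]
By Birkhoff's theorem, the averages of the $X_k$ converge almost surely to a variable $\bar X$ with mean $\E X_0$. Dividing by $jT$ gives $\Top(\mathcal T)\le\max(\Bot(\mathcal T),\bar X/T)$. If $\Bot(\mathcal T)\le x$, it follows that $\E X_0/T\ge\Top(\mathcal T)>x$ for every $T$. This is impossible, because $\E X_0/T\to\max_R\Top(\mathcal T_R^-)\le x$.

\smallskip\noindent\emph{Step 2.}
Let $S$ be maximal for inclusion among the sets with $\lo(S)\ge x$, or empty if there is none. Suppose that $\hi(O\setminus S)>x$. Choose a minimal nonempty $R\subseteq O\setminus S$ such that $\mathcal T=(G^+_{O\setminus S})_R^-$ has $\Top(\mathcal T)>x$. By Step 1, $\Bot(\mathcal T)>x$. Let $X'_k$ be the smallest counter that block $k$ produces in $\mathcal T$, starting from $0$. Choose $T$ so that $\E X'_0>xT$.

In $G^-_{S\cup R}$, let $s_k$ and $r_k$ be the smallest counters of $S$ and of $R$ at time $kT$, with $s_k=+\infty$ if $S$ is empty. We have $\liminf s_k/k\ge xT$ almost surely. Let $c'$ be the state of $\mathcal T$, restarted from $0$ at time $kT$. During block $k$, the counters in $S$ are at least $s_k$. By induction on the requests, those in $R$ are at least $\min(r_k+c',s_k)$. Hence $r_{k+1}\ge\min(r_k+X'_k,s_k)$, and
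\[
r_j\ge\min\Big(X'_0+\dots+X'_{j-1},\ \min_{k<j}\big(s_k+X'_{k+1}+\dots+X'_{j-1}\big)\Big).
\]
With positive probability, the averages of the $X'_k$ converge to a limit of at least $xT$. On this event, $\liminf r_j/j\ge xT$. Since $\Bot(G^-_{S\cup R})$ is a constant, we get $\lo(S\cup R)\ge x$. This contradicts the choice of $S$.
\end{proof}

\section{Use Cases}
\label{s:uses}
We return to the IRM. The hash functions may now be drawn from any family, independently of the requests.

\subsection{Configuring CMS-CU for Heavy-Hitter Detection}
Let $H_\phi(t)=\{i:n_i(t)\ge\phi t\}$ be the set of heavy hitters, and $\hat H_\phi(t)=\{i:\hat n_i(t)\ge\phi t\}$ the set reported by the sketch. The precision is $|H_\phi(t)|/|\hat H_\phi(t)|$. In \cite{source}, $w$ and $d$ are selected using a one-sided bound on an approximation of the expected precision. Theorem~\ref{th:main} allows a configuration to be assessed from both sides with a single pilot run.

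\begin{corollary}[Prediction from a pilot run]\label{c:pilot}
There is a universal constant $K_2$ with the following property. Let $\varepsilon,\eta\in(0,1)$, and let $t\ge T\ge K_2\,\varepsilon^{-2}\ln(2d/(\varepsilon\eta))$. With probability at least $1-\eta$, simultaneously for all $\phi$,
\[
\hat H_{\phi+\varepsilon}(T)\subseteq\hat H_\phi(t)\subseteq\hat H_{\phi-\varepsilon}(T),\qquad
H_{\phi+\varepsilon}(T)\subseteq H_\phi(t)\subseteq H_{\phi-\varepsilon}(T).
\]
\end{corollary}

\begin{proof}
For $K_2$ large enough and $s\in\{T,t\}$, we have $K\Lambda(s)/s\le\varepsilon/4$ and $\e^{-\varepsilon^2s/8}\le\eta/4$. By \eqref{e:main}, $\max_i|\hat n_i(s)/s-\hat p_i|\le\varepsilon/2$ with probability at least $1-\eta/4$. By \eqref{e:counts} and McDiarmid's inequality, the same holds for $\max_i|n_i(s)/s-p_i|$. The four events together imply the inclusions.
\end{proof}

The precision at time $t$ is thus bracketed by ratios observed at time $T$. The length of the pilot run does not depend on $N$, $w$ or $t$, and the popularities need not be known.

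The same reasoning limits the independence that CMS-CU needs. Suppose that the hash functions are independent of each other, and that each is $(T+1)$-wise independent with uniform values. Then $e_i(T)$ has the same law as under fully random hashing, because it involves at most $T+1$ items. By \eqref{e:item}, for every $t\ge T$, the law of $e_i(t)/t$ is within Wasserstein distance $4(K+1)\Lambda(T)/T$ of its law under fully random hashing. For a given additive accuracy, the required independence therefore grows with neither the stream nor the number of items.

\subsection{Merging and Aging}
Unlike CMS, CMS-CU is not a linear function of the counts. Adding two sketches does not give the sketch of the combined stream. Likewise, halving the counters periodically, as TinyLFU does \cite{tinylfu}, changes which of them later requests increment. Under the IRM, both effects are of lower order.

\begin{corollary}[Merging and aging]\label{c:merge}
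Fix a table and popularities $p$.
\begin{enumerate}
\item Let $k$ copies of the sketch receive $t$ requests each, all i.i.d.\ with law $p$. Let $c^{\mathrm{sum}}$ be the sum of their states, and let $c^{\mathrm{all}}$ be the state of one sketch that receives the concatenated streams. Then $\E\|c^{\mathrm{sum}}-c^{\mathrm{all}}\|\le2Kk\Lambda(t)$.
\item Suppose that $c$ is replaced by $\lfloor c/2\rfloor$ after every $T$ requests, and let $c^{(k)}$ be the state just after the $k$-th halving. Then $\E\|c^{(k)}-(1-2^{-k})T\rho\|\le K\Lambda(T)+1$ for all $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, compare both vectors with $kt\rho$, and use \eqref{e:main} and $\Lambda(kt)\le k\Lambda(t)$.

For the second, let $E_k$ be the expectation to be bounded, so that $E_0=0$. Compare the next period with a sketch started from $a\rho$, where $a=(1-2^{-k})T\le T$. Common requests do not increase the distance between two states. The last statement of Theorem~\ref{th:main} therefore gives $E_{k+1}\le(E_k+K\Lambda(T))/2+1/2$, and the claim follows by induction.
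\end{proof}

\section{Conclusion and Perspectives}
Under i.i.d.\ requests, CMS-CU estimates a deterministic vector of apparent popularities. It does so with accuracy $O(\sqrt{\log(dt)/t})$, uniformly over all hash functions, widths and popularities. This vector determines the limiting error of every item, including those in the tail of the distribution. It is also stable under merging and periodic halving.

Three questions remain open here. First, we do not know whether the logarithm in \eqref{e:main} is necessary, and our constant is too large for direct numerical use. Second, random hash functions may converge much sooner than the worst case of Proposition~\ref{p:lower}. Third, we have kept the table fixed. It would be valuable to find the limiting law of $\rho$ for random hash functions and general popularity profiles as $w\to\infty$.

\end{document}
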